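# A Sharp Guidance Budget for Bayesian Sparse Regression with Ultra-High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal association scores are often used to decide which predictors a Bayesian regression should spend its computation on. We determine how many predictors must then be examined. A sampler receives the response and all $p$ marginal scores, and may request individual columns of the design. It must return a draw that is close in total variation to the full horseshoe or regularized horseshoe posterior, with a learned global scale. We consider independent Gaussian predictors, known noise variance, at most $p^{\alpha}$ nonzero coefficients, and a sample size exceeding $p^{2\alpha}$ by logarithmic factors. If $R^2$ is the population coefficient of determination, the necessary and sufficient number of columns is $p^{\gamma+o(1)}$, where
$$\gamma=\sin^2\big(\min\{\arcsin R+\arcsin\sqrt\alpha,\ \pi/2\}\big).$$
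For subpolynomial sparsity the budget is $p^{R^2+o(1)}$. The exponent is below one exactly when $R^2+\alpha<1$. An explicit randomized sampler attains this budget without knowing $R$ or $\alpha$. With a polynomially smaller budget, every sampler can be made to overlook a true signal that the posterior selects.

## 1 Introduction

Global–local shrinkage priors (Carvalho et al., 2010; Piironen and Vehtari, 2017) attach a local scale to every predictor. When $p$ is in the hundreds of thousands, repeatedly visiting every predictor is expensive, even with the algorithms of Bhattacharya et al. (2016) and Johndrow et al. (2020). Marginal scores, in contrast, take one pass over the data and are often available already. It is therefore natural to let them direct the computation.

Das (2026) follows this route in Bayesian Univariate-Guided Sparse Regression (BUGS). Its scalable version, BUGS-Active, updates local scales for a fixed number of top-scoring predictors, called the *guidance budget*, and for predictors whose current coefficients are large. The experiments there show that too small a budget distorts the posterior, and data-driven calibration of the budget is left open. The accompanying theory requires $p=O(n)$ and assumes that an idealized active set contains the true support. It does not compare the active posterior with the full one.

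Three questions remain. How large must the budget be if the full posterior is the target? Can it be chosen from the data? Could a better algorithm manage with much less?

We answer all three for the independent Gaussian design, with $\log p$ allowed to grow as a small power of $n$. The answer is the exponent
$$\gamma(R,\alpha)=1-\Big(\sqrt{(1-R^2)(1-\alpha)}-R\sqrt\alpha\Big)_+^2, \tag{1}$$
which equals the expression in the abstract.

Theorem 1 gives a sampler that requests $p^{\gamma+o(1)}$ columns and reproduces the joint posterior of the coefficients, local scales and global scale. It needs no minimum signal strength, and it uses scores computed from the same sample as the likelihood. Theorem 2 shows that no algorithm has a smaller exponent. Corollary 1 separates two uses of guidance. A fixed list of the top $p^{\gamma+o(1)}$ predictors suffices for variable selection. Under polynomial sparsity, however, even a fixed list of $p/2$ predictors cannot support the joint posterior, so the guidance has to be randomized.

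The exponent increases with $R^2$. Thus the better the model explains the response, the less the marginal scores say about which predictors matter jointly.

## 2 Marginal Guidance and the Guidance Budget

### 2.1 Model setup

Let
$$y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N_n(0,I_n),$$
where $X$ has independent $N(0,1)$ entries, is independent of $\varepsilon$, and has columns $x_1,\dots,x_p$. The noise variance is known and scaled to one. Write $S_0$ for the support of $\beta_0$, and put $s=|S_0|$ and $L=\log p$.

### 2.2 Prior hierarchy

The prior is
$$\beta_j\mid\lambda_j,\tau\sim N\Big(0,\frac{c^2\tau^2\lambda_j^2\omega_j^2}{c^2+\tau^2\lambda_j^2\omega_j^2}\Big),\qquad \lambda_j\sim C^+(0,1),\qquad \tau\sim C^+(0,\tau_0),$$
with $c\in(0,\infty]$ and $\tau_0>0$ fixed. The weights $\omega_j$ are deterministic, or are built from independent data and conditioned on.

Taking $\omega_j=1$ gives the regularized horseshoe, and $c=\infty$ then gives the horseshoe. Taking $\omega_j^2=\exp(\eta\tilde z_j^{\,*})$ gives the BUGS prior with external guidance and fixed $(c,\eta)$. The posterior of $(\tau,\lambda,\beta)$ is denoted by $\Pi(\cdot\mid X,y)$.

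### 2.3 Univariate guidance statistics

The marginal scores are
$$Z_j=x_j^\top y/\|y\|,\qquad j=1,\dots,p.$$
A *guided sampler* is any randomized algorithm that receives $y$, all the $Z_j$ and the prior, adaptively requests columns of $X$, and returns a value of $(\tau,\lambda,\beta)$. Its *budget* is the number of columns requested. No other limit is placed on its computation.

Let $\widehat\Pi$ be the law of its output given $(X,y)$. Its error is $\|\widehat\Pi-\Pi(\cdot\mid X,y)\|$, where $\|\cdot\|$ between measures denotes total variation distance. The same-sample scores thus guide the algorithm while the target posterior stays unchanged.

### 2.4 Relation to screening and scalable sampling methods

Sure independence screening (Fan and Lv, 2008) assumes that all signals are marginally visible. Genovese et al. (2009) and Ji and Jin (2012) derive selection phase diagrams for marginal and two-stage procedures with rare, weak signals. Roy et al. (2022) show that strong signals can mask weak ones in marginal screening. That masking is the source of the exponent (1), which measures what it costs to undo.

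Kumar et al. (2025) sample spike-and-slab posteriors in total variation, in polynomial time when $n\gtrsim s^3$ and in time nearly linear in $np$ when $n\gtrsim s^5$, up to logarithms. Kumar et al. (2026) and Lee et al. (2026) reduce the sample size, the latter to nearly linear in $s$ for Bernoulli–Gaussian priors. These algorithms work with the whole design matrix, whereas we ask how little of it is needed once the scores are known. Chung (2026) gives a random-scan Gibbs sampler that precomputes only marginal statistics and column norms. We know of no earlier sharp bound on the number of columns required.

Several of our tools are borrowed.

- Reducing regression to a sequence model by recentering at a pilot estimate is central to Kumar et al. (2025). Han (2026) transfers global–local risk expansions between the two models at a fixed global scale.
- Our treatment of the likelihood for $\tau$ is related to the score analyses of Johnstone and Silverman (2004) and van der Pas et al. (2017).
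- The sampler uses inverse-probability weighting (Horvitz and Thompson, 1952) and splitting by a minorizing measure (Nummelin, 1978).

## 3 Posterior Computation

### 3.1 One-dimensional quantities

Put $\theta=\sqrt n\beta$, $u=\sqrt n\tau$, $t_j=u\omega_j\lambda_j$ and $v(t)=t^2/\{1+t^2/(nc^2)\}$. Let $\pi_a$ be the law of a pair $(t,\theta)$ with $t\sim C^+(0,a)$ and $\theta\mid t\sim N(0,v(t))$. Under the prior, given $u$, the pairs $(t_j,\theta_j)$ are independent with laws $\pi_{u\omega_j}$. Define
$$B(t,w)=(1+v(t))^{-1/2}\exp\Big\{\frac{w^2v(t)}{2(1+v(t))}\Big\},\qquad g(w)=\frac2\pi\int_0^\infty\frac{B(t,w)-1}{t^2}\,dt,$$
and the probability measures
$$dP_{a,w}=f_a(w)^{-1}e^{w\theta-\theta^2/2}\,d\pi_a,\qquad dN_a\propto e^{-L|\theta|-\theta^2/2}\,d\pi_a.$$
The normalizing constant is $f_a(w)=\int B(t,w)\,d\pi_a$. The measure $P_{a,w}$ is the posterior for one normal mean with observation $w$. The measure $N_a$ does not involve the data.

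### 3.2 Sampling scheme

Set $M=L^6$, $\hat R^2=(1-n/\|y\|^2)_+$ and $\hat\rho^2=1-\hat R^2$. A *level* is a power of two $k\in[L^4,p/M]$, and serves as a trial value of the effective sparsity. For each level let
$$z_k=\Big(\hat\rho\sqrt{2\log\tfrac{p}{Mk}}-\hat R\sqrt{2\log (Mk)}\Big)_+,\qquad q_{jk}=\min\big\{1,\ e^{(Z_j^2-z_k^2)/2}\big\}. \tag{2}$$

**Pilot.** Put $\hat\theta_j=n^{-1/2}x_j^\top y\,\mathbf 1\{|Z_j|>2\sqrt L\}$. Request the columns with $\hat\theta_j\ne0$ and form $\hat r=y-n^{-1/2}X\hat\theta$. Whenever a column $j$ is requested, compute
$$\hat W_j=\hat\theta_j+n^{-1/2}x_j^\top\hat r,\qquad \hat g_j=\omega_jg(\hat W_j).$$

**Draw of the global scale.** Go through the levels in increasing order. At level $k$, draw independent $I_{jk}\sim\mathrm{Bernoulli}(q_{jk})$, request the columns with $I_{jk}=1$, and form
$$\hat\ell_k(u)=\sum_j\frac{I_{jk}}{q_{jk}}\log(1+u\hat g_j).$$
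Stop at the first level $\hat k$ with $\hat\ell_{\hat k}'(\hat k/(2p))\le0$. If there is none, return an arbitrary value. Draw $u$ from the density proportional to $\exp\hat\ell_{\hat k}$ on $[p^{-2},\hat k/p]$.

**Draw of the local scales and coefficients.** Independently for each $j$, write $q=q_{j\hat k}$ and $a=u\omega_j$, and toss a fresh coin with success probability $q$.

- On failure, draw $(t_j,\theta_j)$ from $N_a$.
- On success, request column $j$ and draw from $\{P_{a,\hat W_j}-(1-q)N_a\}/q$. If this measure is not nonnegative, draw from $P_{a,\hat W_j}$ instead.

Apart from one-dimensional integrals and draws, the work is $O(n)$ per requested column plus $O(p\log p)$.

## 4 Theoretical Properties

All limits are as $p\to\infty$. Proofs are in the Supplementary Material. We assume:

- **(A1) Dimensions.** $n\le p$, $s\le p^{\alpha+o(1)}$ for some $\alpha\in[0,1/2)$, and $s^2L^{20}=o(n)$.
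- **(A2) Explained variance.** $\|\beta_0\|^2/(1+\|\beta_0\|^2)\to R^2\in(0,1)$. We write $\rho=\sqrt{1-R^2}$.
- **(A3) Bounded weights.** The $\omega_j$ lie in a fixed compact subset of $(0,\infty)$.

The powers of $L$ have not been optimized. Some statements also use:

- **(A4) Detectable signals.** For some $\epsilon_0>0$, at least $p^{\alpha-o(1)}$ coordinates satisfy $n\beta_{0j}^2\ge\{2(1-\alpha)+\epsilon_0\}L$.

### 4.1 A sufficient budget

The first step is a description of the full posterior. Put $\theta_0=\sqrt n\beta_0$ and
$$\xi_j=x_j^\top\varepsilon/\|\varepsilon\|,\qquad W_j=\theta_{0j}+\xi_j.$$
The $\xi_j$ are independent standard normals. Let $Q$ be the posterior, under the same prior, in the sequence model that observes $W\sim N(\theta,I_p)$. Given $u$, it is the product of the measures $P_{u\omega_j,W_j}$.

**Proposition 1 (Decoupling).** *Under (A1)–(A3), $\|\Pi(\cdot\mid X,y)-Q\|\to0$ in probability. With $K=sL^4$, both measures give mass $1-o_P(1)$ to*
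$$\mathcal B=\big\{u\le K/p,\ \ \|\theta-\theta_0\|_1+\|\theta-\theta_0\|_2^2\le sL^6\big\}.$$

The posterior is therefore driven by the joint scores $W_j$, which the sampler does not see. The next result shows that few of them have to be computed.

**Theorem 1 (Sufficient budget).** *Under (A1)–(A3), the sampler of Section 3.2 satisfies*
$$\|\widehat\Pi-\Pi(\cdot\mid X,y)\|\to0\quad\text{in probability}.$$
*For every $\epsilon>0$, its budget is at most $p^{\gamma(R,\alpha)+\epsilon}$ with probability tending to one.*

### 4.2 A necessary budget

**Theorem 2 (Necessary budget).** *Assume (A3). Fix $R\in(0,1)$, $\alpha\in[0,1/2)$ and $\epsilon_1>0$, and consider any guided sampler with budget at most $p^{\gamma(R,\alpha)-\epsilon_1}$.*

*(a) Suppose $n\le p$ and $p^{2\alpha}L^{20}=o(n)$. There is a sequence $\beta_0$ satisfying (A1)–(A2) for which $\|\widehat\Pi-\Pi(\cdot\mid X,y)\|\to1$ in probability. With probability tending to one, the sampler never requests the column of some $j\in S_0$ that has $\Pi(|\beta_j|>n^{-1/2}\mid X,y)=1-o(1)$.*

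*(b) If $\alpha>0$, the error tends to one in probability for every sequence $\beta_0$ satisfying (A1), (A2) and (A4), even if the sampler knows $\beta_0$.*

The exponent can be read off from the relation $Z_j\approx\rho W_j+R\zeta_j$, where $\zeta_j$ is standard normal and independent of $W$. Measure all scores in units of $\sqrt{2L}$. The posterior selects predictors whose joint score exceeds $\sqrt{1-\alpha}$, and about $p^\alpha$ predictors lie at that boundary. The smallest $\zeta_j$ among them is about $-\sqrt\alpha$. Its marginal score is then $\rho\sqrt{1-\alpha}-R\sqrt\alpha$, which has rank about $p^\gamma$. Some values of $\gamma$ are shown below.

| | $R^2=0.1$ | $R^2=0.25$ | $R^2=0.5$ | $R^2=0.9$ |
|---|---|---|---|---|
| $\alpha=0$ | 0.10 | 0.25 | 0.50 | 0.90 |
| $\alpha=0.1$ | 0.36 | 0.56 | 0.80 | 1 |
| $\alpha=0.25$ | 0.56 | 0.75 | 0.93 | 1 |

### 4.3 Fixed active sets

**Corollary 1.** *Assume (A1)–(A3).*

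*(a) The set $\hat A=\{j:|Z_j|\ge z_{\hat k}\}$ has size at most $p^{\gamma(R,\alpha)+o_P(1)}$, and*
$$\max_{j\notin\hat A}\Pi(|\beta_j|>n^{-1/2}\mid X,y)\to0\quad\text{in probability}.$$

*(b) If also $\alpha>0$ and (A4) holds, then every set $A=A(X,y)$ with $|A|\le p/2$ satisfies*
$$\Pi\Big(\max_{j\notin A}|\beta_j|>n^{-1/2}\,\Big|\,X,y\Big)\to1\quad\text{in probability}.$$

Part (a) is a data-driven rule for the number of top-scoring predictors to keep. By Theorem 2(a), its exponent cannot be lowered. Part (b) shows that a posterior restricted to a fixed active set is at distance $1-o_P(1)$ from the full posterior, even after coefficients below one standard error are rounded to zero.

## 5 Discussion

The results make precise the view of Das (2026) that marginal information is best used softly. Predictors above the cutoff $z_{\hat k}$ should always be examined. Those below it should be examined with probability proportional to $e^{Z_j^2/2}$, and their draws corrected for that probability. This reproduces the posterior with the smallest possible exponent.

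The budget counts columns examined after the scores are known. If the scores must first be computed, that single pass dominates the arithmetic whenever $R^2+\alpha<1$. The saving matters most when scores are already available and access to individual predictors is costly.

The theory is asymptotic, with large logarithmic factors, and we report no numerical study. It assumes independent Gaussian predictors, known variance, fixed $c$ and $\omega_j$, and $n\gg s^2$. It concerns the sampler of Section 3.2 and the limits of all guided samplers, and it does not describe the stationary law of the BUGS-Active chain. With correlated predictors, a strong signal can have zero marginal covariance with the response, so an extension would need a further condition or different guidance statistics.

## Supplementary Material

Throughout, "w.h.p." means with probability tending to one. The letter $C$ denotes constants that depend only on $R$, $c$, $\tau_0$ and the bounds in (A3). Put $\delta=s/\sqrt n$, so that $L^{10}\delta\to0$. Also put
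$$G=g+2,\qquad G_j=G(W_j),\qquad g_j=\omega_jg(W_j).$$

### S1 Preliminary estimates

**Lemma 1.** *The following hold for all sufficiently small $a>0$.*

*(a) The function $g$ is even and increasing in $|w|$. Moreover $g\ge-2/\pi$, $\ \mathbb E\,G(\xi_1)=2$, $\ |G'(w)|\le|w|G(w)$ and $G(w)\le2e^{w^2/2}$. If $1\le|w|\le c\sqrt n/2$, then $G(w)\ge e^{w^2/2}/(Cw^2)$.*

*(b) $1/2\le f_a(w)\le1+aG(w)$, and $|(1+ag(w))/f_a(w)-1|\le Ca^2(1+w^2)$.*

*(c) $\pi_a(|\theta|>x)\le a/x$. If $a\ge p^{-5}$ and $w=O(\sqrt n)$, then $\pi_a(|\theta-w|\le1/p)\ge p^{-C}$.*

*(d) $\int\theta^2dP_{a,w}\le2a(1+w^2)G(w)$. If $a\ge p^{-5}$ and $w=O(\sqrt n)$, the variance of $\theta$ under $P_{a,w}$ is at most $CL$.*

*(e) If $a\ge p^{-5}$ and $|w|\le L$, then $P_{a,w}\ge\{1-CL^2aG(w)\}N_a$.*

*Proof.* (a) Monotonicity is inherited from $B$. We have $B\ge(1+t^2)^{-1/2}$ and
$$\int_0^\infty\{1-(1+t^2)^{-1/2}\}t^{-2}dt=1.$$
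Hence $g\ge-2/\pi$ and $\frac2\pi\int(B-1)_+t^{-2}dt\le g+2/\pi$. Since $\mathbb EB(t,\xi_1)=1$, Fubini's theorem gives $\mathbb Eg(\xi_1)=0$. From $Bv/(1+v)\le(B-1)_++t^2/(1+t^2)$ we obtain
$$\frac2\pi\int B\,\frac{v}{1+v}\,\frac{dt}{t^2}\le G(w). \tag{3}$$
The left side equals $G'(w)/w$. Together with $G(0)\le2$, this proves the bounds on $G'$ and $G$. For the lower bound, note that on $t\in[|w|,2|w|]$ we have $w^2/2\le v\le4w^2$, so $B\ge e^{w^2/2}/(C|w|)$. Integrate over this interval.

(b) The half-Cauchy density $h_a$ is at most $2a/(\pi t^2)$, which gives the upper bound. The lower bound follows from $B\ge(1+t^2)^{-1/2}$. Next,
$$f_a-1-ag=-\int(B-1)\,\frac{a^2}{t^2}\,h_a(t)\,dt.$$
For $t\le(1+|w|)^{-1}$ we have $|B-1|\le Ct^2(1+w^2)$. The remaining values of $t$ contribute at most $a^2(1+|w|)^2(f_a+1)$.

(c) The first bound follows from $v\le t^2$ and the Cauchy tail. For the second, restrict $t$ to $[c'\sqrt n,2c'\sqrt n]$ with $c'=\min(c,1)/2$. This event has probability at least $a/(C\sqrt n)$, and on it $v\asymp n$.

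(d) The conditional second moment of $\theta$ given $t$ is at most $(1+w^2)v/(1+v)$. Apply (3) and $f_a\ge1/2$. For the variance we use the Jensen argument of Jiang and Zhang (2009):
$$\int(w-\theta)^2dP_{a,w}\le2\log\int e^{(w-\theta)^2/2}dP_{a,w}=-2\log\int e^{-(w-\theta)^2/2}d\pi_a.$$
By (c), the right side is at most $CL$.

(e) Let $b=\int e^{-L|\theta|-\theta^2/2}d\pi_a$. By (c), $1-b\le2\int\min(1,L|\theta|)\,d\pi_a\le CL^2a$. Finally,
$$dP_{a,w}/dN_a=(b/f_a)\,e^{w\theta+L|\theta|}\ge b/f_a,$$
and (b) completes the proof. ∎

Let $P$ be the projection onto $\varepsilon^\perp$, and put $y_j=PX_{-j}\beta_{0,-j}$. Define $\zeta_j=x_j^\top y_j/\|y_j\|$, with $\zeta_j=0$ if $y_j=0$. Given $\varepsilon$, the matrix $PX$ is independent of $\xi$. Therefore
$$\Pr(|\zeta_j|>x\mid W)\le e^{-x^2/2}. \tag{4}$$
For the analysis we define $\hat W_j$ for all $j$, requested or not, and put $e=\hat W-W$.

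**Lemma 2.** *W.h.p. the following hold.*

*(a) $\|\xi\|_\infty\le2\sqrt L$ and $\sum_{j\notin S_0}G_j\le pL$.*

*(b) $\hat\theta$ is supported in $S_0$, $\ \|e_{S_0}\|_2\le CL\delta$, and $\max_{j\notin S_0}|e_j|\le CL\delta/\sqrt s$.*

*(c) Whenever $|Z_j|\le2\sqrt L$, we have $|W_j|\le C\sqrt L$ and $Z_j=\hat\rho W_j+\hat R\zeta_j+O(L/\sqrt n)$, uniformly in $j$.*

*Proof.* Part (a) follows from a union bound and Markov's inequality. By chi-square tail bounds, the norms of $\varepsilon$, $y$, $x_j$, $Px_j$ and $y_j$ all equal their root mean squares up to factors $1+O(\sqrt{L/n})$.

(b) Given $y$, the scores $Z_j$ with $j\notin S_0$ are standard normal, so none exceeds $2\sqrt L$ in absolute value. For $j\in S_0$,
$$n^{-1/2}x_j^\top y-\theta_{0j}=\theta_{0j}(\|x_j\|^2/n-1)+n^{-1/2}x_j^\top(y-x_j\beta_{0j})=O(\sqrt L). \tag{5}$$
Let $d$ equal $\hat\theta-\theta_0$ on $S_0$ and zero elsewhere. It depends only on $(X_{S_0},\varepsilon)$, and $\|d\|_2\le C\sqrt{sL}$. W.h.p.,
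$$e=(\|\varepsilon\|/\sqrt n-1)\,\xi-(X^\top X/n-I)\,d.$$
On $S_0$ we use the standard bound $\|X_{S_0}^\top X_{S_0}/n-I\|_{\rm op}\le C\sqrt{(s+L)/n}$. For $j\notin S_0$, the column $x_j$ is independent of $Xd$, so $|x_j^\top Xd|\le2\sqrt L\,\|Xd\|\le CL\sqrt{ns}$.

(c) By (5), these coordinates have $|\theta_{0j}|\le C\sqrt L$. Substitute the norm estimates into the identity
$$x_j^\top y=\xi_j(\|\varepsilon\|+\xi^\top\beta_0)+\beta_{0j}\|Px_j\|^2+\zeta_j\|y_j\|.$$
Since $\xi^\top\beta_0$ and $\max_j|\zeta_j|$ are $O(\sqrt L)$, this gives $n^{-1/2}x_j^\top y=W_j+\|\beta_0\|\zeta_j+O(L/\sqrt n)$. Multiply by $\sqrt n/\|y\|=\hat\rho$, and use $\hat\rho\|\beta_0\|=\hat R+O(\sqrt{L/n})$. ∎

### S2 Proof of Proposition 1

Put $\Delta=\theta-\theta_0$. The likelihood ratios against $\theta_0$ in the regression and sequence models are
$$\mathcal L=\exp\Big\{\frac{\|\varepsilon\|}{\sqrt n}\xi^\top\Delta-\frac{(\xi^\top\Delta)^2+\|PX\Delta\|^2}{2n}\Big\},\qquad \mathcal L_0=\exp\Big\{\xi^\top\Delta-\frac{\|\Delta\|_2^2}{2}\Big\}.$$

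*Denominators.* Restrict $u$ to $[p^{-4},2p^{-4}]$ and require $|\Delta_j|\le1/p$ for all $j$. By Lemma 1(c), this set has prior mass at least $p^{-Cs}$. On it $\|\Delta\|_1\le1$, so w.h.p. both log likelihood ratios exceed $-C\sqrt L$. Hence w.h.p. both marginal likelihood ratios exceed $e^{-CsL}$. Since $\mathbb E\mathcal L=\mathbb E\mathcal L_0=1$, any fixed set of prior mass at most $2e^{-sL^2}$ is negligible under both posteriors.

*A test.* Let
$$D^2=\sum_j(|\Delta_j|-12\sqrt L)_+^2,\qquad E=\{n/2\le\|\varepsilon\|^2\le2n,\ \|\xi\|_\infty\le2\sqrt L\}.$$
The event $E$ holds w.h.p. The quantity $\mathbb E[\mathcal L\mathbf 1_E]$ is the probability of $E$ when the data come from $\beta$ and $\varepsilon$ is replaced by $r=y-X\beta_0$. In that case $r\sim N(0,(1+\varrho)I)$, where $\varrho=\|\Delta\|_2^2/n$.

If $\varrho>3$, the probability is at most $e^{-n/C}$. Suppose $\varrho\le3$. Given $r$, the vector $X^\top r/\|r\|$ is Gaussian with covariance at most $I$ and mean $\|r\|\Delta/\{\sqrt n(1+\varrho)\}$. When $\|r\|^2\ge n/2$, this mean is at distance at least $D/6$ from the cube $[-2\sqrt L,2\sqrt L]^p$. A separating hyperplane bounds the probability by $e^{-D^2/72}$.

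In the same way, $\mathbb E[\mathcal L_0\mathbf 1_E]\le e^{-D^2/2}$. So both posteriors concentrate on $\{D^2\le C_1sL\}$ for a large constant $C_1$.

*Two prior bounds.* Suppose $u>K/p$. Under the prior, each $j\notin S_0$ independently has $|\theta_j|\ge13\sqrt L$ with probability at least $K/(Cp\sqrt L)$, and each such coordinate adds at least $L$ to $D^2$. By Chernoff's bound, the set $\{u>K/p,\ D^2\le C_1sL\}$ has prior mass at most $e^{-sL^2}$.

Suppose $u\le K/p$. By Lemma 1(c), the sum $\sum_{j\notin S_0}\min(|\theta_j|,12\sqrt L)$ has prior mean at most $CKL$. By Chernoff's bound, it exceeds $C'KL$ with probability at most $e^{-sL^2}$ for a larger constant $C'$.

Both posteriors therefore concentrate on the set where $u\le K/p$, $D^2\le C_1sL$ and $\sum_j\min(|\Delta_j|,12\sqrt L)\le CsL^5$. On this set $\|\Delta\|_2^2\le CsL^{11/2}$ and $\|\Delta\|_1\le CsL^5$, so it is contained in $\mathcal B$.

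*Comparison.* On $\mathcal B$ we have $|\xi^\top\Delta|\le2sL^{13/2}$. Hence, uniformly on $\mathcal B$,
$$\log(\mathcal L/\mathcal L_0)=O(L^7\delta)-\tfrac12\big(\|PX\Delta\|^2/n-\|\Delta\|_2^2\big).$$
Given $(\varepsilon,\xi)$, the measure $Q$ is fixed, and $\|PX\Delta\|^2\sim\|\Delta\|_2^2\chi^2_{n-1}$ for each $\Delta$. Also,
$$\mathbb E\exp\{-x(\chi^2_{n-1}/n-1)/2\}=e^{x/2}(1+x/n)^{-(n-1)/2}\to1$$
uniformly over $0\le x\le2sL^6$. So the first two conditional moments of $\mathcal L/\mathcal L_0$ tend to one, uniformly on $\mathcal B$. By Fubini's theorem, $\int_{\mathcal B}|\mathcal L/\mathcal L_0-1|\,dQ\to0$ in probability. Since both posteriors concentrate on $\mathcal B$, the proposition follows. ∎

### S3 The global scale

Let $U=16K/p$, and for $u\in[0,U]$ define
$$\ell(u)=\sum_j\log(1+ug_j),\qquad \psi_j(u)=\frac{g_j}{1+ug_j},\qquad J(u)=-\ell''(u)=\sum_j\psi_j(u)^2.$$
Note that $1+ug_j\ge1/2$ and $\ell'\ge-Cp$ on this interval. Let $\mu$ have density proportional to $e^\ell$ on $[0,U]$.

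For a level $k\le16K$ write
$$\bar u=k/p,\qquad \phi_j=\min(1,\bar uG_j),\qquad \Lambda_k=\sum_j\phi_j\ge k.$$

**Lemma 3.** *The $u$-marginal of $Q$ is within $o_P(1)$ of $\mu$, and $\mu([p^{-2},K/p])\to1$ in probability. W.h.p., for every level $k\le16K$,*
$$\bar u^2J(u)\ge k/L^2\qquad(0\le u\le\bar u). \tag{6}$$

*Proof.* The prior density of $u$ is constant on $[0,U]$ up to a factor $1+o(1)$. By Lemma 1(b),
$$\Big|\sum_j\log f_{u\omega_j}(W_j)-\ell(u)\Big|\le CU^2(p+\|W\|^2)\le CK^2/p\to0.$$
With Proposition 1, this gives the first claim and $\mu([0,K/p])\to1$. Since $\ell'\ge-Cp$, comparing $[0,p^{-2}]$ with $[p^{-2},p^{-1}]$ gives $\mu([0,p^{-2}])\le C/p$.

By Lemma 1(a), a coordinate $j\notin S_0$ has $g_j\ge1/\bar u$ once $\xi_j^2\ge2\log(CL/\bar u)$. This has probability at least $\bar u/(C'L^{3/2})$. As $k\ge L^4$, Chernoff's bound shows that w.h.p. there are at least $4k/L^2$ such coordinates at every level. Each has $\psi_j(u)\ge1/(2\bar u)$ for $u\le\bar u$. ∎

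Call $j$ *regular* at level $k$ if $|\zeta_j|\le\nu_k:=\sqrt{2\log(Mk)}$, and put
$$H_k=\sum_{j\text{ not regular}}(1+I_{jk}/q_{jk})\,\phi_j.$$

**Lemma 4.** *Fix $C_0>0$. W.h.p. the following hold at every level $k\le16K$, with uniform $o(\cdot)$ terms.*

*(a) If $j$ is regular and $q_{jk}<1$, then $\bar uG_j\le3q_{jk}/M$. Moreover, $H_k\le\Lambda_k/(kL^4)$.*

*(b) $\bar u\,|\hat\ell_k'(\bar u/2)-\ell'(\bar u/2)|=o(\Lambda_k)$.*

*(c) If $\Lambda_k\le C_0k$, then $|\hat\ell_k'(u)-\ell'(u)|=o(\sqrt{J(u)})$ uniformly on $[p^{-2},\bar u]$.*

*Proof.* (a) Put $\bar W(x)=(x+\hat R\nu_k)/\hat\rho$. If $q_{jk}<1$, then $|Z_j|<z_k\le\sqrt{2L}$ and $\bar W(z_k)^2=2\log\{p/(Mk)\}$. The function $\bar W(x)^2-x^2$ increases on $x\ge0$, so
$$M\bar u\exp\{\bar W(|Z_j|)^2/2\}\le q_{jk}.$$
For regular $j$, Lemma 2(c) gives $|W_j|\le\bar W(|Z_j|)+O(L/\sqrt n)$. The first claim now follows from $G(w)\le2e^{w^2/2}$.

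By (4), $\mathbb E[H_k\mid W]\le2\Lambda_k/(Mk)$. Markov's inequality and a union bound over the $O(L)$ levels give the second claim.

For (b) and (c), put $\hat\psi_j=\hat g_j/(1+u\hat g_j)$ and write
$$\hat\ell_k'-\ell'=\sum_j(\hat\psi_j-\psi_j)+\sum_{j:\,q_{jk}<1}(I_{jk}/q_{jk}-1)\hat\psi_j.$$

*Pilot error.* Choose $C_*$ so large that $|W_j|>C_*\sqrt L$ implies both $|Z_j|>2\sqrt L$ and $g_j,\hat g_j\ge p^6$. For such $j$ and $u\ge p^{-2}$, both $\psi_j$ and $\hat\psi_j$ are within $p^{-2}$ of $1/u$. For all other $j$, Lemma 1(a) gives $G(\hat W_j)\le2G_j$ and
$$|\hat\psi_j-\psi_j|\le C\sqrt L\,|e_j|\min\{G_j,\ 1+|\psi_j|\}.$$
Apply Cauchy–Schwarz on $S_0$ and Lemma 2 off $S_0$. The first sum is then at most
$$2/p+CL^{3/2}\delta\,(\sqrt s+\sqrt J)+CL^{5/2}\delta\,p/\sqrt s.$$
By (6), $\sqrt J\ge p/(4L^3\sqrt s)$. So the first sum is $O(L^{11/2}\delta\sqrt J)=o(\sqrt J)$. At $u=\bar u/2$ we have $\bar u^2J\le C\Lambda_k$, so $\bar u$ times this sum is also $o(\Lambda_k)$.

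*Regular coordinates.* Let $F(u)$ be their contribution to the second sum. For these coordinates $|\hat\psi_j|\le CG_j$ and $\bar uG_j=\phi_j\le3q_{jk}/M$. Averaging over the coins, for $u\le\bar u$,
$$\mathbb EF(u)^2\le C\sum\frac{G_j^2}{q_{jk}}\le\frac{C\Lambda_k}{M\bar u^2},\qquad \mathbb EF'(u)^2\le C\sum\frac{G_j^4}{q_{jk}}\le\frac{C\Lambda_k}{M\bar u^4}.$$
Now $\sup F^2\le2F(0)^2+2\bar u\int_0^{\bar u}F'^2$. Hence w.h.p. $\bar u\sup|F|\le\sqrt{\Lambda_k}/L^2$ at every level. This is $o(\Lambda_k)$. When $\Lambda_k\le C_0k$, it is also $o(\bar u\sqrt J)$, by (6).

*Other coordinates.* At $u=\bar u/2$ we have $\bar u|\hat\psi_j|\le C\phi_j$. Their contribution, multiplied by $\bar u$, is therefore at most $CH_k=o(\Lambda_k)$. If $\Lambda_k\le C_0k$, then $H_k<1$, so each of them has $\phi_j=\bar uG_j$. The bound $CH_k$ then holds for every $u\le\bar u$, and it is $o(1)=o(\bar u\sqrt J)$. ∎

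**Lemma 5.** *Let $\ell_0,\ell_1$ be smooth concave functions on a compact interval, with $\ell_0''<0$ and $|\ell_1'-\ell_0'|\le\epsilon\sqrt{-\ell_0''}$. The densities proportional to $e^{\ell_0}$ and $e^{\ell_1}$ are within $\epsilon$ in total variation.*

*Proof.* The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}F\le\mathbb E[F'^2/V'']$ for a density proportional to $e^{-V}$ on an interval, with $V''>0$. Under $\mu_x\propto e^{(1-x)\ell_0+x\ell_1}$, it gives $\operatorname{Var}(\ell_1-\ell_0)\le\epsilon^2/(1-x)$. Differentiating in $x$,
$$\|\mu_1-\mu_0\|\le\tfrac12\int_0^1\sqrt{\operatorname{Var}_{\mu_x}(\ell_1-\ell_0)}\,dx\le\epsilon.\qquad∎$$

### S4 Proof of Theorem 1

We work on the events of Lemmas 2–4. Write $J_*=J(\bar u/2)$. For $u\in[\bar u/4,\bar u]$ we have $J(u)\ge J_*/16$, and (6) gives $\bar u\sqrt{J_*}\ge L$.

Each coordinate satisfies $\bar u\psi_j(\bar u/2)\ge\phi_j/C-C\bar u$. Summing,
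$$\bar u\,\ell'(\bar u/2)\ge\Lambda_k/C-Ck.$$
By Lemma 4(b), there is a constant $C_0$ such that $\ell'(\bar u/2)$ and $\hat\ell_k'(\bar u/2)$ are both positive whenever $\Lambda_k>C_0k$.

*The sampler stops at a level $\hat k\le16K$.* We have $\ell'(2K/p)\le0$, since otherwise $\mu([0,K/p])\le1/2$. At the level $k\in[8K,16K)$ it follows that $\ell'(\bar u/2)\le-\bar uJ_*/64$. Therefore $\Lambda_k\le C_0k$, and Lemma 4(c) gives $\hat\ell_k'(\bar u/2)<0$.

*The global scale has the right law.* From now on take $k=\hat k$. The stopping rule forces $\Lambda_k\le C_0k$, and Lemma 4(c) then gives $\ell'(\bar u/2)\le o(\sqrt{J_*})$. Hence $\ell'(3\bar u/4)\le-\bar uJ_*/128$. By concavity, $\ell(u)\le\ell(u-\bar u/4)-L^2/512$ for all $u\ge\bar u$, so
$$\mu((\bar u,U])\le e^{-L^2/512}. \tag{7}$$
The function $\hat\ell_k$ is concave. By (7) and Lemmas 3, 4(c) and 5, the law of the sampled $u$ is within $o(1)$ of the $u$-marginal of $Q$.

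*The remaining coordinates have the right law.* Fix $u\in[p^{-2},\bar u]$ and put $\hat P_j=P_{u\omega_j,\hat W_j}$. If $\hat P_j\ge(1-q_{jk})N_{u\omega_j}$, then coordinate $j$ of the output has law exactly $\hat P_j$. This condition is trivial when $q_{jk}=1$. It also holds for regular $j$ with $q_{jk}<1$, by Lemmas 1(e) and 4(a), because
$$CL^2\bar uG_j\le3CL^2q_{jk}/M<q_{jk}.$$
For any other $j$, Lemma 1(e) bounds the error by $CL^2\phi_j$. These errors sum to at most $CL^2H_k=O(L^{-2})$.

It remains to replace $\hat W$ by $W$. The measures $P_{a,w}$ form an exponential family in $w$. So the symmetrized Kullback–Leibler divergence between $\bigotimes_j\hat P_j$ and $Q(\cdot\mid u)$ is $\sum_je_j^2V_j$, where $V_j$ is the variance of $\theta$ under $P_{u\omega_j,w}$ for some $w$ between $W_j$ and $\hat W_j$. By Lemmas 1(d) and 2, this sum is at most
$$CL\|e_{S_0}\|_2^2+CL\,U\max_{j\notin S_0}e_j^2\sum_{j\notin S_0}G_j\le CL^8\delta^2\to0.$$
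Pinsker's inequality now shows that, given the data and the coins $I_{jk}$, the output law is w.h.p. within $o(1)$ of $Q$. Average over these coins and apply Proposition 1.

*The budget.* Given $y$, the scores outside $S_0$ are standard normal. Therefore
$$\mathbb E\Big[\sum_{j\notin S_0}q_{jk}\,\Big|\,y\Big]\le(1+z_k)\,p\,e^{-z_k^2/2}=(1+z_k)\,p^{\gamma(\hat R,\ \log(Mk)/L)}.$$
The function $\gamma$ is continuous and nondecreasing in its second argument. Also $\hat R\to R$ in probability, and $16MK\le p^{\alpha+o(1)}$. There are $O(L)$ levels, and the last step requests columns with the probabilities of level $\hat k$. The columns in $S_0$, which include the pilot, number at most $p^{\alpha+o(1)}$, and $\alpha\le\gamma(R,\alpha)$. Markov's inequality completes the proof. ∎

### S5 Proofs of Theorem 2 and Corollary 1

**Lemma 6.** *Assume (A1)–(A3), and suppose (A4) holds with some $\alpha'\in[0,\alpha]$ in place of $\alpha$. For every $\epsilon>0$, $Q(u\ge p^{\alpha'-1-\epsilon})\to1$ in probability. Moreover, $Q(|\theta_j|>1)\to1$ in probability, uniformly over the $j$ with $\{2(1-\alpha')+\epsilon\}L\le W_j^2\le9L$.*

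*Proof.* We may take $\epsilon$ small. Put $u_1=p^{\alpha'-1-\epsilon/2}$. W.h.p. at least half of the coordinates in (A4) have $|\xi_j|\le L^{1/4}$, and hence $g_j\ge1/u_1$. For $u\le u_1$ it follows that
$$\ell'(u)\ge p^{\alpha'-o(1)}/(2u_1)-Cp>0.$$
Thus the density of $\mu$ increases on $[0,u_1]$, which proves the first claim.

Apply that claim with $\epsilon/4$. For $p^{\alpha'-1-\epsilon/4}\le u\le U$, Lemma 1(a,b) gives $f_{u\omega_j}(W_j)\ge p^{\epsilon/4-o(1)}$. Hence
$$Q(|\theta_j|\le1\mid u)\le e^{|W_j|}/f_{u\omega_j}(W_j)\to0.\qquad∎$$

**Proof of Theorem 2.** Write $\gamma=\gamma(R,\alpha)$. Since $\gamma>\alpha$, we may assume $\epsilon_1<\gamma-\alpha$.

By Proposition 1, a posterior draw has at most $2sL^6$ coordinates with $|\theta_j|>1$, with probability $1-o_P(1)$. Modify the sampler so that, if its output has at most $2sL^6$ such coordinates, it requests their columns before halting. The set $\mathcal R$ of requested columns then has size at most $2p^{\gamma-\epsilon_1}$.

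It suffices to find an index $j^*$, determined by the data, such that $Q(|\theta_{j^*}|>1)\to1$ and $\Pr(j^*\in\mathcal R)\to0$. Indeed, the event
$$\big\{|\theta_{j^*}|>1,\ \ \#\{j:|\theta_j|>1\}\le2sL^6\big\}$$
then has probability tending to one under the posterior and to zero under $\widehat\Pi$.

*The chance of a hit.* For $0\le\alpha_1\le1-R^2$ put
$$w=\sqrt{1-\alpha_1},\qquad z=\rho w-R\sqrt{\alpha_1},\qquad \gamma_1=\gamma(R,\alpha_1).$$
Direct calculation gives
$$w-\rho z=R\sqrt{\gamma_1},\qquad z^2+(w-\rho z)^2/R^2=1. \tag{8}$$
Let $r_j=y-X_{-j}\beta_{0,-j}$ and $\varrho_j=r_j^\top y/(\|r_j\|\|y\|)$. For small $\epsilon>0$, let $E_j$ be the event that
$$\Big|\frac{x_j^\top r_j}{\|r_j\|\sqrt{2L}}-w\Big|\le5\epsilon,\qquad \Big|\frac{Z_j}{\sqrt{2L}}-z\Big|\le5\epsilon,\qquad |\varrho_j-\rho|\le\epsilon,\qquad \|r_j\|\le(1+\epsilon)\|x_j\|.$$

Suppose $j\notin S_0$, so that $r_j=\varepsilon$. Condition on $\varepsilon$, $X_{-j}$, $Z_j$ and the sampler's random seed. These determine whether column $j$ is ever requested. Conditionally on them, $\xi_j\sim N(\varrho_jZ_j,1-\varrho_j^2)$. By (8),
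$$\Pr(j\in\mathcal R,\ E_j)\le p^{-\gamma_1+C\epsilon}\Pr(j\in\mathcal R).$$
Here and below, $C$ may also depend on $\alpha_1$. Summing over $j$ gives, for any coefficient vector,
$$\sum_{j\notin S_0}\Pr(j\in\mathcal R,\ E_j)\le2p^{\gamma-\gamma_1-\epsilon_1+C\epsilon}. \tag{9}$$

*Part (b).* Choose $\alpha_1<\alpha$ with $\alpha_1\le1-R^2$ and $\gamma_1>\gamma-\epsilon_1/2$. Take $\epsilon$ so small that (9) tends to zero and $w-5\epsilon>\sqrt{1-\alpha}$.

Given $(\varepsilon,X_{S_0})$, the pairs $(\xi_j,Z_j)$ with $j\notin S_0$ are independent and bivariate normal, with unit variances and correlation $\rho+o_P(1)$. By (8), each falls within distance $\epsilon\sqrt L$ of $(1-\epsilon)\sqrt{2L}\,(w,z)$ with probability at least $p^{-(1-\epsilon)^2-o(1)}$. So w.h.p. $E_j$ holds for some $j\notin S_0$. Let $j^*$ be the first such index. Lemma 6 and (9) show that it has the two required properties.

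*Part (a).* Take $\alpha_1=\min(\alpha,1-R^2)$, so that $\gamma_1=\gamma$, and put $s_1=\lceil p^{\alpha_1}\rceil$. For $S\subseteq\{2,\dots,p\}$, let $\Pr_S$ be the law of the data when
$$\beta_{01}=R/\rho,\qquad \theta_{0j}=(w+2\epsilon)\sqrt{2L}\quad(j\in S),$$
and all other coefficients vanish. If $|S|=s_1$, then (A1) and (A2) hold, and (A4) holds with $\alpha_1$ in place of $\alpha$.

Put $\zeta_j^*=x_j^\top Px_1/\|Px_1\|$. The pairs $(\xi_j,\zeta_j^*)$, $j\in S$, are independent standard bivariate normals. Since $\|\beta_{0,S}\|\to0$, expanding the inner products as in Lemma 2 shows that w.h.p., uniformly over $j\in S$,
$$Z_j=\rho W_j+R\zeta_j^*+o(\sqrt L),\qquad x_j^\top r_j/\|r_j\|=W_j+o(\sqrt L).$$
The last two conditions in $E_j$ also hold for all $j\in S$.

W.h.p. some $j\in S$ satisfies
$$|\xi_j|\le\epsilon\sqrt{2L},\qquad |\zeta_j^*+\sqrt{2\alpha_1L}|\le\epsilon\sqrt{2L}.$$
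If $\alpha_1=0$, this event has probability tending to one for the single $j\in S$. If $\alpha_1>0$, it has probability $p^{-(\sqrt{\alpha_1}-\epsilon)^2+o(1)}\gg1/s_1$ for each $j$. Let $j^*$ be the first such index. Then $E_{j^*}$ holds and $W_{j^*}/\sqrt{2L}\in[w+\epsilon,w+3\epsilon]$. Lemma 6 gives $Q(|\theta_{j^*}|>1)\to1$.

It remains to choose $S$ so that $j^*$ is not requested. For $j\in S$, the vector $r_j$ is the same function of the data under $\Pr_S$ and $\Pr_{S\setminus j}$. On $E_j$,
$$\frac{d\Pr_S}{d\Pr_{S\setminus j}}=\exp\Big\{\beta_{0j}x_j^\top r_j-\tfrac12\beta_{0j}^2\|x_j\|^2\Big\}\le\exp\frac{(x_j^\top r_j)^2}{2\|x_j\|^2}\le p^{1-\alpha_1+C\epsilon}.$$
Average over all $S$ of size $s_1$, and apply (9) to each set of size $s_1-1$:
$$\binom{p-1}{s_1}^{-1}\sum_S\sum_{j\in S}\Pr_S(j\in\mathcal R,\ E_j)\le p^{1-\alpha_1+C\epsilon}\cdot\frac{s_1}{p-s_1}\cdot2p^{-\epsilon_1+C\epsilon}.$$
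The right side tends to zero for small $\epsilon$. Choose $S$ for which the inner sum is at most its average. Then $\Pr_S(j^*\in\mathcal R)\to0$. Since $j^*\in S_0$, both claims in (a) follow. ∎

**Proof of Corollary 1.** (a) Take $k=\hat k$. The set $\hat A$ consists of the $j$ with $q_{jk}=1$, so the size bound follows from the budget calculation in Section S4. For $j\notin\hat A$ and $u\le\bar u$, Lemmas 1(d), 2(c) and 4(a) give
$$Q(|\theta_j|>1\mid u)\le CL\phi_j\le CL\max(3/M,H_k)\to0.$$
Now apply (7), Lemma 3 and Proposition 1.

(b) The law of $|\theta|$ under $P_{a,w}$ is its law under $P_{a,0}$ tilted by the increasing function $\cosh(w|\theta|)$. Hence, for every $w$,
$$P_{a,w}(|\theta|>1)\ge P_{a,0}(|\theta|>1)\ge e^{-2}\pi_a(1<|\theta|\le2)\ge a/C.$$
Given $u\le U$, the coordinates are independent under $Q$, so
$$Q\Big(\max_{j\notin A}|\theta_j|\le1\,\Big|\,u\Big)\le e^{-pu/(2C)}.$$
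By Lemma 6, $pu\ge p^{\alpha/2}$ with $Q$-probability tending to one. Proposition 1 completes the proof. ∎

## References

Bhattacharya, A., Chakraborty, A. and Mallick, B. (2016). Fast sampling with Gaussian scale mixture priors in high-dimensional regression. *Biometrika* 103, 985–991.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22, 366–389.

Carvalho, C., Polson, N. and Scott, J. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97, 465–480.

Chung, M. (2026). A symmetric random scan collapsed Gibbs sampler for fully Bayesian variable selection with spike-and-slab priors. arXiv:2601.07864.

Das, P. (2026). Bayesian univariate-guided sparse regression for ultra-high-dimensional data. arXiv:2604.04964.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B* 70, 849–911.

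Genovese, C., Jin, J. and Wasserman, L. (2009). Revisiting marginal regression. arXiv:0911.4080.

Han, D. (2026). Higher-order risk comparisons of oracle-calibrated global–local priors. arXiv:2610.24352.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 663–685.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics* 40, 73–103.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37, 1647–1684.

Johndrow, J., Orenstein, P. and Bhattacharya, A. (2020). Scalable approximate MCMC algorithms for the horseshoe prior. *Journal of Machine Learning Research* 21(73), 1–61.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Annals of Statistics* 32, 1594–1649.

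Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Lee, I., Xu, X. and Chi, Y. (2026). Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43, 309–318.

Piironen, J. and Vehtari, A. (2017). Sparsity information and regularization in the horseshoe and other shrinkage priors. *Electronic Journal of Statistics* 11, 5018–5051.

Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

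van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics* 11, 3196–3225.
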